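\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Iq}{\mathrm{I}_q}
\newcommand{\Hq}{\mathrm{H}_q}
\newcommand{\Sp}{\mathrm{S}}
\newcommand{\Lk}{\mathrm{L}_2}

\begin{document}

\title{A Short Proof of the Sparsity and Privacy Guarantees for
Two-Cluster Matrix-Vector Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the scheme of Xhemrishi, Bitar and Wachter-Zeh for
multiplying a private sparse matrix by a public vector on two
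non-communicating clusters of workers. The matrix has i.i.d.\ entries
in a finite field, with all non-zero values equally likely, and each
worker processes its tasks in order. Their main theorem gives perfect
privacy in one cluster, the worst-case leakage to $z$ colluding workers
in the other, the largest sparsity that the scheme reaches within a
leakage budget, and the tolerance to stragglers. We give a short,
self-contained proof of all four statements. The padding matrix is
defined as depending on the input, but it is the difference of an
independent sparse key and the input. Perfect privacy then needs no
entropy calculation, and a single line yields the leakage to every
coalition.
\end{abstract}

\section{Introduction}\label{sec:intro}

A chief who wants external workers to compute $\bA\bx$ can hide $\bA$
with Shannon's one-time pad~\cite{Shannon}. It gives $\bA+\bR$ to one
cluster of workers and $\bR$ to another, and subtracts the two
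products. A uniform $\bR$ makes both matrices dense, so the workers
gain nothing from the sparsity of $\bA$.

Xhemrishi, Bitar and Wachter-Zeh~\cite{XBW} keep both matrices sparse
by drawing $\bR$ from a distribution that depends on $\bA$. In return,
the cluster holding $\bR$ learns something about $\bA$. Slow workers,
or \emph{stragglers}, are handled by repeating the tasks cyclically.
The guarantees of this scheme form~\cite[Theorem~1]{XBW}, and our aim
is to simplify their proof.

\textit{Related work:}
The proof in~\cite{XBW} first reduces the leakages of $\bA+\bR$ and
$\bR$ to a single entry and expands each into three entropies. It then
observes that the first expansion vanishes for the chosen parameters.
Finally, it rebuilds the leakage to a set of workers by adding mutual
informations over entries and over blocks, and by applying the chain
rule to the repeated tasks. Bitar \emph{et al.}~\cite{BEWX} apply the
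same pad to matrix-matrix multiplication. The proof of their Lemma~3 is
the shortest analysis of this pad that we know. It also works with one
entry, and it obtains perfect privacy by comparing entropies. Other
sparse secret sharing schemes are optimized in~\cite{XEB,EXWB}.

The tools we use are known. Writing the information passed through
independent additive noise as output entropy minus noise entropy is the
textbook calculation for symmetric channels~\cite[Ch.~7]{CT}. Das
\emph{et al.}~\cite[Sec.~IV-B]{DRLB} use it to approximate the leakage
of a sparse random mask in a different scheme. The recovery threshold
of the cyclic assignment is due to Das, Tang and
Ramamoorthy~\cite[Theorem~3]{DTR}; see also~\cite[Lemma~1]{DR}. Our
straggler argument is theirs, with the outstanding results counted in
place of the returned ones.

\textit{Contributions and organization:}
Our contribution is a change of variables: we treat $\bA+\bR$ as the
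key and $\bR$ as the ciphertext. The dependent pad of~\cite{XBW} then
becomes an ordinary additive pad, which can be analyzed directly on the
whole view of a coalition. This removes both entropy expansions, the
cancellation, the sums of mutual informations and the chain rule over
repeated tasks. Only basic properties of entropy are assumed.
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:pad}
makes the change of variables. Section~\ref{sec:scheme} proves the
theorem. Its statement there makes the worst case over coalitions
explicit and corrects a misprint, see Remark~\ref{rem:statement}.

\section{Preliminaries}\label{sec:prelim}

\emph{Notation:}
Let $[b]\triangleq\{1,\dots,b\}$, and let $\F_q$ be the field with $q$
elements. Bold capitals are random matrices over $\F_q$. We write
$\bX_e$ for the entry of $\bX$ at position $e$, and $\bX_\cE$ for the
entries at a set $\cE$ of positions. Entropy $\Hq$ and mutual
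information $\Iq$ are taken to base $q$. For $t\in[0,1]$, define the
probability mass function (PMF)
\[
\pi_t(v)\triangleq
\begin{cases}
t, & v=0,\\[2pt]
\dfrac{1-t}{q-1}, & v\in\F_q\setminus\{0\}.
\end{cases}
\]
Its entropy is the continuous function
\[
h(t)\triangleq -t\log_q t-(1-t)\log_q\frac{1-t}{q-1},
\]
where $0\log_q0=0$.

\begin{definition}[Sparsity level]
If the entries of $\bX$ are identically distributed, we call
$\Sp(\bX)\triangleq\Pr\{\bX_e=0\}$ its sparsity level.
\end{definition}

\emph{System model:}
The model is that of~\cite{XBW}. The private matrix
$\bA\in\F_q^{m\times n}$ has independent and identically distributed
(i.i.d.) entries with PMF $\pi_s$, where $s>q^{-1}$. The vector $\bx$
is public. The workers compute correctly and belong to two clusters
that do not communicate.
\begin{enumerate}
\item \emph{Untrusted cluster:} All of its $N_1$ workers may pool their
tasks.
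\item \emph{Partly trusted cluster:} At most $z$ of its $N_2$ workers
may pool their tasks, where $z\in[N_2]$.
\item \emph{Stragglers:} A worker returns one result per task, in the
assigned order. A partial straggler stops early, and a full straggler
returns nothing.
\end{enumerate}
The \emph{leakage} to a coalition is the mutual information between its
tasks and $\bA$.

\section{Exchanging Key and Ciphertext}\label{sec:pad}

\emph{The pad:}
Fix $p\in[0,1]$. Given $\bA$, the chief draws the entries of $\bR$
independently. The entry $\bR_e$ equals $-\bA_e$ with probability $p$,
and is otherwise uniform over the other $q-1$ field elements. This is
the pad of~\cite{XBW} with $p_{z0}=p_{nz0}=p$, which is the case used
in their theorem. Everything we need about it is in the next lemma.

\begin{lemma}\label{lem:pad}
The matrix $\bB\triangleq\bA+\bR$ is independent of $\bA$ and has
i.i.d.\ entries with PMF $\pi_p$. The entries of $\bR$ are i.i.d.\ with
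PMF $\pi_{\sigma(p)}$, where
\begin{equation}\label{eq:sigma}
\sigma(p)\triangleq p\,\frac{sq-1}{q-1}+\frac{1-s}{q-1}.
\end{equation}
With $\Lk(p)\triangleq h(\sigma(p))-h(p)$, every set of positions
$\cE\subseteq[m]\times[n]$ satisfies
\begin{equation}\label{eq:set}
\Iq(\bR_\cE;\bA)=|\cE|\,\Lk(p).
\end{equation}
\end{lemma}

\begin{proof}
The rule for drawing $\bR$ says that, whatever the value of $\bA$, the
entries of $\bB$ are i.i.d.\ with PMF $\pi_p$. This is the first claim.

It follows that $\bR=\bB-\bA$ has i.i.d.\ entries. An entry is zero
with probability
\[
\Pr\{\bB_e=\bA_e\}=ps+\frac{(1-p)(1-s)}{q-1}=\sigma(p).
\]
Its non-zero values are equally likely, because multiplying
$(\bA_e,\bB_e)$ by a non-zero scalar preserves the distribution of this
pair. This is the second claim.

Given $\bA$, the tuple $\bR_\cE$ is a translate of $\bB_\cE$, which is
independent of $\bA$. Hence $\Hq(\bR_\cE\mid\bA)=\Hq(\bB_\cE)$, and
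\[
\Iq(\bR_\cE;\bA)=\Hq(\bR_\cE)-\Hq(\bB_\cE)=|\cE|\,\Lk(p).\qedhere
\]
\end{proof}

Taking $|\cE|=1$ shows that $\Lk(p)$ is the per-entry leakage denoted
by the same symbol in~\cite{XBW}.

\section{Guarantees of the Coded Computing Scheme}\label{sec:scheme}

\subsection{Tasks and their assignment}

The chief cuts $\bB=\bA+\bR$ into $N_1$ row blocks of equal size, and
$\bR$ into $N_2$ row blocks of equal size. Each untrusted worker gets
$\alpha'$ blocks of $\bB$, and each partly trusted worker gets $\alpha$
blocks of $\bR$. As is implicit in~\cite{XBW}, both $N_1$ and $N_2$
divide $m$, and $\alpha'\in[N_1]$, $\alpha\in[N_2]$.

Within a cluster, we number workers and blocks modulo the size of the
cluster. The cyclic assignment of~\cite{XBW} is then the rule
\begin{equation}\label{eq:cyclic}
\text{task $j$ of worker $i$ is block $i-j+1$.}
\end{equation}
We denote this task by $\bT^u_{i,j}$ in the untrusted cluster and by
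$\bT^t_{i,j}$ in the partly trusted one. Its result is its product with
$\bx$. Fig.~\ref{fig:cyclic} shows an example.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{l|ccccc}
Worker & 1 & 2 & 3 & 4 & 5\\ \hline
Task 1 & \fbox{1} & 2 & 3 & 4 & 5\\
Task 2 & \fbox{5} & \fbox{1} & 2 & 3 & 4\\
Task 3 & \fbox{4} & \fbox{5} & \fbox{1} & 2 & 3
\end{tabular}
\caption{Block indices for $N_2=5$ and $\alpha=3$. The product of
block~1 is missing exactly when all six boxed tasks are outstanding, so
any $15-6+1=10$ results include it.}
\label{fig:cyclic}
\end{figure}

\subsection{Analysis}

\begin{theorem}[{\cite[Theorem~1]{XBW}}]\label{thm:main}
In the model of Section~\ref{sec:prelim}, the scheme above has the
following properties.
\begin{enumerate}
\item For every $p\in[0,1]$, the leakage to the untrusted cluster is
\[
\Iq\big(\{\bT^u_{i,j}\}_{i\in[N_1],j\in[\alpha']};\bA\big)=0.
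\]
\item For every $p\in[0,1]$, the worst-case leakage in the partly
trusted cluster is
\begin{align}
\Lambda(p)&\triangleq\max_{\cZ\subseteq[N_2],\,|\cZ|\le z}
\Iq\big(\{\bT^t_{i,j}\}_{i\in\cZ,j\in[\alpha]};\bA\big)\nonumber\\
&=\min\Big\{\frac{\alpha z}{N_2},1\Big\}\,mn\,\Lk(p).
\label{eq:leak}
\end{align}
\item For every budget $\varepsilon\ge0$, there is a largest
$p^*\in[0,1]$ with $\Lambda(p^*)\le\varepsilon$. The largest sparsity
levels that the scheme attains within this budget are
\[
\Sp(\bA+\bR)=p^*\quad\text{and}\quad\Sp(\bR)=\sigma(p^*).
\]
\item The chief recovers $\bA\bx$ from any $K^u$ results of the
untrusted cluster together with any $K^t$ results of the partly trusted
cluster, each worker returning its results in order, where
\begin{align*}
K^u&\triangleq\frac{-\alpha'^2+\alpha'(2N_1-1)}{2}+1,\\
K^t&\triangleq\frac{-\alpha^2+\alpha(2N_2-1)}{2}+1.
\end{align*}
It also recovers $\bA\bx$ if all workers finish except for at most
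$\alpha'-1$ untrusted and $\alpha-1$ partly trusted full stragglers.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Privacy:}
The untrusted cluster sees only $\bB$, which is independent of $\bA$.

In the other cluster, a coalition holding $d$ distinct blocks sees
$dmn/N_2$ entries of $\bR$. By~\eqref{eq:set}, its leakage is
$(d/N_2)\,mn\,\Lk(p)$, and $\Lk(p)\ge0$. At most $z$ workers hold
$d\le\min\{\alpha z,N_2\}$ blocks. The workers
$\alpha,2\alpha,\dots,z\alpha$ attain this bound, since
by~\eqref{eq:cyclic} they hold blocks $1,2,\dots,z\alpha$ modulo $N_2$.
This proves~\eqref{eq:leak}.

\emph{Sparsity:}
The function $\Lambda$ is continuous, and $\Lambda(q^{-1})=0$ because
$\sigma(q^{-1})=q^{-1}$. So the values $p\in[0,1]$ within the budget
form a non-empty closed set, which has a largest element $p^*$. By
Lemma~\ref{lem:pad}, the two sparsity levels are $p$ and $\sigma(p)$.
Both increase with $p$ since $sq>1$, so both are largest at $p^*$.

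\emph{Straggler tolerance:}
Suppose that the product of block $k$ of $\bR$ is missing. For each
$j\in[\alpha]$, this block is task $j$ of worker $k+j-1$, who therefore
still owes results $j,\dots,\alpha$. These $\alpha$ workers are
distinct, and together they owe at least
$\alpha+\dots+1=\binom{\alpha+1}{2}$ of the cluster's $\alpha N_2$
results. This is impossible if at most $\alpha-1$ workers are
unfinished, or if
\[
\alpha N_2-\binom{\alpha+1}{2}+1=K^t
\]
results have arrived. In either case the chief knows $\bR\bx$. The same
argument with $(N_1,\alpha')$ gives $\bB\bx$, and
$\bA\bx=\bB\bx-\bR\bx$.
\end{proof}

\begin{remark}[Comparison with the printed statement]
\label{rem:statement}
Three points in Theorem~\ref{thm:main} follow the proof in~\cite{XBW}
rather than the statement printed there.

First, \cite{XBW} writes~\eqref{eq:leak} without a maximum, while its
proof counts the largest number of blocks that a coalition can hold.
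The maximum is needed: for $N_2=4$ and $\alpha=z=2$, workers $1,2$ hold
three blocks and workers $2,4$ hold four. Requiring $|\cZ|=z$ gives the
same maximum, since extra workers cannot reduce the leakage.

Second, $p^*$ is printed as a minimum, whereas the proof and Fig.~2
of~\cite{XBW} take the maximum and the figure allows $p^*=1$.

Third, the assumption that results arrive in order appears in~\cite{XBW}
inside the proof. We have moved it to the model.
\end{remark}

The last two remarks are not used in the proof.

\begin{remark}[Finding $p^*$]
The growth of the leakage with $p$ is derived in~\cite[Lemma~2]{XBW}
and~\cite[Lemma~3]{BEWX} from the convexity of mutual information. It
can also be read off from Lemma~\ref{lem:pad}. Let $s<1$ and
$q^{-1}<p<1$. The affine map $\sigma$ fixes $q^{-1}$ and has slope
$\lambda\in(0,1)$, so $q^{-1}<\sigma(p)<p$. The function
$g(t)\triangleq-h'(t)=\log_q\frac{(q-1)t}{1-t}$ is positive and
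increasing on $(q^{-1},1)$. Therefore
\[
\Lk'(p)=g(p)-\lambda\,g(\sigma(p))>0.
\]
Hence $p^*=1$ if $\Lambda(1)\le\varepsilon$. Otherwise, $p^*$ is the
only solution of $\Lambda(p)=\varepsilon$ in $[q^{-1},1)$.
\end{remark}

\begin{remark}[Dependent entries]\label{rem:dep}
The independence of $\bB$ and $\bA$ uses nothing about the distribution
of $\bA$. Part~1 of Theorem~\ref{thm:main} thus holds for every input
distribution. If the entries of $\bA$ are dependent but each has PMF
$\pi_s$, then each entry of $\bR$ still has PMF $\pi_{\sigma(p)}$, and
$\Hq(\bR_\cE)\le|\cE|\,h(\sigma(p))$. The right-hand sides
of~\eqref{eq:set} and~\eqref{eq:leak} then remain upper bounds on the
leakage.
\end{remark}

\section{Conclusion and Future Directions}

In the scheme of~\cite{XBW}, the untrusted cluster holds a sparse key
that is independent of the input, and the partly trusted cluster holds
that key minus the input. For the i.i.d.\ inputs of that paper, the
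main theorem follows from this description by one entropy difference
and two counts on the cyclic assignment.

The argument relies on one of the two matrices being independent of the
input. It does not cover the pads of~\cite{BEWX,XEB,EXWB} in which
every share leaks, and an equally short analysis of those would be of
interest.

\end{document}
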